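# Exact minimax risk and an oracle inequality for continuous-discrete density estimation by wavelets with many competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $\mathbb L_2$ risk of estimating the joint density of a failure time and a cause of failure with $m$ values, where $m$ may grow with the sample size $n$. The normalized density is bounded by a known constant $L$. After an unknown reordering of the causes, it is the discretization of a function in a Besov ball with smoothness $(s_1,s_2)$ and integrability $p\ge1$. We construct a Bayesian wavelet estimator that does not use the Besov parameters. At each density bounded away from zero, it nearly matches, up to an explicit remainder, an oracle that knows all the sub-densities except for their labels. For fixed $m$ and $s_1>(1/p-1/2)_+$, it attains the rate $n^{-2s_1/(2s_1+1)}$. When $m$ is large enough for the remainder to be negligible, it is asymptotically minimax, constant included. If in addition $m=o(n)$ and the radius of the ball is large enough, the minimax risk is equivalent to $L(s_2\vartheta)^{-1}(m/n)\ln(n/m)$, with an explicit $\vartheta=\vartheta(s_1,p)$. No computational efficiency is claimed.

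*Key words and phrases:* Density estimation, competing risks, wavelets, exact minimax constant, oracle inequality, compound decisions.

## 1 Introduction

Many data sets pair a continuous measurement with a label. In competing risks, the measurement is a lifetime and the label is a cause of failure. The list of causes can be long, and the numbers attached to them are usually arbitrary.

Chesneau, Dewan and Doosti (2012) estimated such a density by hard thresholding. For a fixed number $m$ of causes, their Theorem 5.2 gives the rate $(\ln n/n)^{2s/(2s+1)}$ over Besov balls, provided $p\ge2$ or $s>2/p$. Hu, Zeng and Wang (2018) extended this to $\mathbb L_p$ risks and added lower bounds. Efromovich (2011) gave an adaptive theory for mixed variables, also with a fixed number of categories. For fixed $m$ the problem splits into one dimensional ones, where it is known that the logarithm can be avoided (Birgé and Massart (1997)).

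Norets and Pelenis (2022) let the number of categories grow. They assume a known order and Hölder smoothness, and find the total variation rate up to a logarithmic factor. Unknown orderings occur in graphon estimation, where Gao, Lu and Zhou (2015) found their cost up to constant factors. Zhang (2005) obtained adaptation with exact constants over Besov balls in Gaussian white noise.

In this paper $m$ is arbitrary and the order of the causes is unknown. We strengthen the theorem of Chesneau, Dewan and Doosti in two ways, for bounded densities in the class of Section 2.

First, we compare the risk at each density with that of an oracle that knows all the sub-densities and lacks only their labels. The leading constant is arbitrarily close to one. The oracle has slightly fewer observations, which are slightly contaminated if the density is not bounded away from zero. For fixed $m$, this inequality implies their bound without the logarithm and for all $s>(1/p-1/2)_+$.

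Second, we determine the minimax risk exactly when causes are numerous. For example, let $p\ge2$, let both smoothness indices equal $s$, and let the radius be large enough. If $n^{1/(s+1)}/\ln n\ll m\ll n$, the minimax risk is
$$(1+o(1))\,\frac Ls\,\frac mn\ln\frac nm ,$$
and our estimator attains it adaptively. We find the constant for all $p\ge1$ and all smoothness indices. To our knowledge, neither result has appeared for this model.

Several ingredients are borrowed. The oracle comes from compound decision theory (Robbins (1951), Greenshtein and Ritov (2009)); Orlitsky and Suresh (2015) use one for discrete distributions. Datta (1991) solves compound problems by Bayes procedures. Averaging predictive densities is due to Barron (1987) and Yang and Barron (1999). Adding uniform noise is a device found in the latter paper and in Birgé (2014). Our prior combines the level dependent thresholds of Delyon and Juditsky (1996) with counting in the spirit of Birgé and Massart (2000). The lower bound uses the critical energy $2\ln K$ familiar from sparse normal means (Donoho and Johnstone (1994)).

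Sections 2 and 3 describe the model and the wavelets. The estimator is built in Section 4 and the results are stated in Section 5. The proofs occupy Section 6, and an appendix lists the classical tools they use.

## 2 Competing risks

A unit fails at time $T\in[0,1]$ from a cause $\delta\in\{1,\dots,m\}$, where $m=m_n$. We observe $n$ independent copies $X_i=(T_i,\delta_i)$. Our target is the normalized sub-density
$$f(t,v)=m\,\frac{\partial}{\partial t}P(T\le t,\ \delta=v).$$
It is a density with respect to $\mu$, the product of Lebesgue measure and the uniform law on $\{1,\dots,m\}$. We write $\|\cdot\|$ for the norm of $\mathbb L_2(\mu)$ and call $f(\cdot,v)$ the $v$th *row*.

**The classes.** Fix $s_1,s_2>0$, $p,r\in[1,\infty]$, $M>0$, $L>1$ and an integer $\ell>\max(s_1,s_2)$. For a function $h$ on $[0,1]^2$, let $\omega_i(h,z)$ be its $\mathbb L_p$ modulus of smoothness of order $\ell$ in the $i$th variable. The Besov seminorm is
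$$|h|=\sum_{i=1}^2\Big\|\big(2^j\omega_i(h,2^{-j/s_i})\big)_{j\ge0}\Big\|_{\ell_r}.$$
Let $\mathcal H$ be the set of probability densities $h$ on $[0,1]^2$ with $h\le L$ and $|h|\le M$. As in Norets and Pelenis (2022), we discretize the second variable:
$$Ah(t,v)=m\int_{(v-1)/m}^{v/m}h(t,y)\,dy .$$
For a permutation $\pi$, put $f_\pi(t,v)=f(t,\pi(v))$. The classes with known and unknown order are
$$\mathcal F_0=\{Ah:h\in\mathcal H\},\qquad \mathcal F=\{f_\pi: f\in\mathcal F_0,\ \pi\text{ a permutation}\}.$$
Their minimax risks for the loss $\|\tilde f-f\|^2$ are denoted by $\mathcal R_n^0$ and $\mathcal R_n$. Both classes are stable under the map $f\mapsto f^{[\eta]}=(1-\eta)f+\eta$, for $0\le\eta<1$.

Chesneau, Dewan and Doosti assume that the density of $T$ is bounded and that the step function extending $f$ lies in a Besov ball. We read this ball in its usual sense, with sufficiently regular wavelets. After rescaling, their step function is an admissible $h$ with $s_1=s_2=s$ and suitable $L,M$. Their model is therefore contained in $\mathcal F_0$ with $m$ fixed.

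The following assumption is used only to evaluate the minimax constant.

**(A)** $\mathcal H$ contains a function of $t$ alone that equals $L$ on some interval.

It holds when $M$ is large enough. If $s_1<1/p$, it holds for every $M>0$ (see Section 6).

**The oracle.** An observer who knows the rows of $f$, but not their labels, has optimal risk
$$B_n(f)=\inf_{\tilde f}\frac1{m!}\sum_\pi E_{f_\pi}\|\tilde f-f_\pi\|^2 ,$$
where $\tilde f$ uses $n$ observations and may depend on $f$. No estimator that commutes with relabelling has risk below $B_n(f)$ at $f$. Also $B_n(f)\le\mathcal R_n$ for $f\in\mathcal F$.

**Rates.** Put $\bar p=\min(p,2)$, $\bar s=(1/s_1+1/s_2)^{-1}$ and $N_j=2^{j/s_1}\min(2^{j/s_2},m)$. Let $j_*$ be the largest integer $j\ge0$ with $4^jN_j\le n$. Define
$$\rho_n=\sum_{j>j_*}\rho_{n,j},\qquad \rho_{n,j}=2^{-j\bar p}\min\{1,(j-j_*)N_j/n\}^{1-\bar p/2},$$
$$\rho_n^0=\min\big\{(m/n)^{2s_1/(2s_1+1)},\,n^{-2\bar s/(2\bar s+1)}\big\},\qquad \lambda_n=\frac{m\wedge n}{n}\ln\frac{en}{m\wedge n}.$$
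Since $2^{1/s_1}\le N_{j+1}/N_j\le2^{1/\bar s}$, we have, uniformly in $m$,
$$\rho_{n,j_*+1}\asymp4^{-j_*}\asymp N_{j_*}/n\asymp\rho_n^0\ge n^{-2s_1/(2s_1+1)},\qquad \rho_n\le Cn^{-\bar p\bar s/(2\bar s+1)}.\tag{2.1}$$
Summing a geometrically decaying series gives
$$\rho_n\asymp\rho_n^0\quad\text{if }\bar s>1/\bar p-1/2,\ \text{ or if $m$ is fixed and }s_1>1/\bar p-1/2.\tag{2.2}$$

## 3 Two dimensional wavelets

We use piecewise polynomial wavelets of the type introduced by Alpert (1993). For an integer $b\ge0$, let $P_b$ be the orthogonal projection, acting on $t$, onto functions that are polynomials of degree less than $\ell$ on each dyadic interval of length $2^{-b}$.

Split the labels into the nonempty blocks
$$\{v: km2^{-b}<v\le(k+1)m2^{-b}\},\qquad 0\le k<2^b.$$
These partitions are nested. Each block has uniform measure within a factor 2 of $1/\min(2^b,m)$, and the blocks are singletons when $2^b\ge m$. Let $P'_b$ be the orthogonal projection, acting on $v$, onto functions that are polynomials of degree less than $\ell$ on each block.

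**Lemma 3.1** *The operators $P_b$ and $P'_{b'}$ commute. Their norms on every $\mathbb L_q(\mu)$, $1\le q\le\infty$, are bounded by a constant depending only on $\ell$. For $f\in\mathcal F_0$,*
$$\|f-P_bf\|_{\bar p}\le C2^{-bs_1},\qquad\|f-P'_bf\|_{\bar p}\le C2^{-bs_2}.$$

Given positive integers $a_1,a_2,J_1$, set $S_{-1}=0$ and
$$S_j=P_{\lfloor ja_1/J_1\rfloor}P'_{\lfloor ja_2/J_1\rfloor},\qquad 0\le j\le J_1.$$
The products of the corresponding intervals and blocks are the *cells* of level $j$. We fix an orthonormal basis $\Psi_j$ of the range of $S_j-S_{j-1}$. For $j\ge1$, we choose it so that each element is supported in one cell of level $j-1$.

## 4 Estimators

**The prior.** A prior $\Xi$ on densities is defined in four steps.

1. Draw independent positive integers $\ell,\kappa,J_0,J_1,a_1,a_2,q$, each equal to $x$ with probability $1/(x(x+1))$. They determine the bases $\Psi_j$.
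2. Put $(\tau_j,\nu_j)=(n^{-1/2},4^{j-J_0})$ for $j\le J_0$, and $(\tau_j,\nu_j)=(\sqrt{(j-J_0)/n},\,\kappa(j-J_0))$ for $j>J_0$. For $j\le J_1$ and $\psi\in\Psi_j$, draw independent integers $z_\psi$ with $P(z_\psi=z)=\tanh(\nu_j/2)e^{-\nu_j|z|}$.
3. Let $g$ be the $\mathbb L_2(\mu)$ projection of $\sum_{j\le J_1}\sum_{\psi\in\Psi_j}\tau_jz_\psi\psi$ on the closed convex set of densities with values in $[1/q,L]$.
4. Draw a uniform permutation $\pi$ and return $g_\pi$.

**The estimator.** Put $n_1=n-\lceil n/\ln n\rceil$ and $\mathcal E_n=\{1/2,1/3,\dots\}\cap[4/\ln n,1)$. Let $\epsilon\in\mathcal E_n$, $\eta\in\{0,\epsilon\}$ and $n_0=\lceil(1-\epsilon)n\rceil$. Note that $n_1-n_0\ge\epsilon n/2$.

Replace each of $X_1,\dots,X_{n_1}$, independently with probability $\eta$, by a draw from $\mu$. Let $\bar f_{\Xi,i}$ be the posterior mean under $\Xi$ given the first $i$ of the resulting points, and set
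$$\hat f_{\epsilon,\eta}=\frac1{1-\eta}\Big(\frac1{n_1-n_0}\sum_{i=n_0}^{n_1-1}\bar f_{\Xi,i}-\eta\Big).$$
Our estimator $\hat f$ is the candidate $\hat f_{\epsilon,\eta}$ that minimizes
$$\|\hat f_{\epsilon,\eta}\|^2-\frac2{n-n_1}\sum_{i>n_1}\hat f_{\epsilon,\eta}(X_i).$$
Among the parameters of the class, it uses only $L$.

The construction rests on three lemmas, proved in Section 6. For a prior $\Pi$, let $\bar f_{\Pi,i}$ and $R_i(\Pi)$ be the posterior mean and the Bayes risk after $i$ observations. Let $Q_\Pi^k$ be the marginal law of $k$ observations, and let $\mathrm{KL}$ denote Kullback–Leibler divergence.

**Lemma 4.1** *Let $\Pi$ and $\Gamma$ be priors on densities bounded by $L$. Let $0\le k_0<k$ and $\tilde f=(k-k_0)^{-1}\sum_{i=k_0}^{k-1}\bar f_{\Gamma,i}$. Then*
$$\int E_f\|\tilde f-f\|^2d\Pi(f)\le R_{k_0}(\Pi)+\frac{2L}{k-k_0}\mathrm{KL}(Q_\Pi^k,Q_\Gamma^k).\tag{4.1}$$
*In particular, for $k_0=0$, any density $f\le L$ and any atom $g$ of $\Gamma$,*
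$$E_f\|\tilde f-f\|^2\le2L\Big(\mathrm{KL}(f,g)+\frac1k\ln\frac1{\Gamma(\{g\})}\Big).\tag{4.2}$$

**Lemma 4.2** *Let $n$ be large enough, and let $f\in\mathcal F_0$ satisfy $f\ge\alpha>0$. There is a density $g$ with $\mathrm{KL}(f,g)\le C\rho_n/\alpha$ that is produced by steps 1–3 with probability at least $\exp(-Cn\rho_n/\alpha)$.*

**Lemma 4.3** *Keep $m$ fixed, and let $0<\epsilon<1/2$ and $n_0\ge(1-\epsilon)n$. Then*
$$\mathcal R_{n_0}\le(1-2\epsilon)^{-2}\mathcal R_n+Le^{-2\epsilon^2n}.$$
*The same holds for $\mathcal R^0$.*

## 5 Results

### 5.1 Theoretical results

The constants below depend only on $(s_1,s_2,p,r,\ell,M,L)$, and also on $m$ when $m$ is said to be fixed.

**Theorem 5.1 (Oracle inequality for $\hat f$)** *There exist $C$ and $n_*$ such that, for all $n\ge n_*$, $m\ge1$, $f\in\mathcal F$, $\epsilon\in\mathcal E_n$ and $\eta\in\{0,\epsilon\}$,*
$$E_f\|\hat f-f\|^2\le\frac{1+\epsilon}{(1-\eta)^2}\,B_{\lceil(1-\epsilon)n\rceil}\big(f^{[\eta]}\big)+\frac{C\rho_n}{\epsilon\,\inf f^{[\eta]}}.\tag{5.1}$$
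*Consequently,*
$$\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2\le C\Big(\rho_n+\frac{\ln m!}n\Big).\tag{5.2}$$

If $f$ is bounded away from zero, one can take $\eta=0$. Otherwise the choice $\eta=\epsilon$ gives a remainder of at most $C\rho_n/\epsilon^2$.

For fixed $m$ and $s_1>(1/p-1/2)_+$, the bound (5.2) is $Cn^{-2s_1/(2s_1+1)}$ by (2.2). This implies the bound in Theorem 5.2 of Chesneau, Dewan and Doosti (2012).

To state the exact asymptotics, put
$$\vartheta=\max\Big\{1-\frac{1/\bar p-1/2}{s_1},\ \frac{\bar p}2\Big\}=\begin{cases}1,&p\ge2,\\ (s_1+1/2-1/p)/s_1,&p<2,\ s_1\ge1/p,\\ p/2,&p<2,\ s_1<1/p.\end{cases}$$

**Theorem 5.2 (Exact minimax adaptation)** *Suppose that $m=m_n$ satisfies $\rho_n=o(\lambda_n)$.*

*(i) We have $\liminf\mathcal R_n/\lambda_n>0$ and*
$$\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2=(1+o(1))\,\mathcal R_n.$$

*(ii) If moreover $m=o(n)$ and (A) holds, then*
$$\mathcal R_n=(1+o(1))\,\frac{L}{s_2\vartheta}\,\frac mn\ln\frac nm .$$

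Put $m_n^*=n^{1/(2\bar s+1)}/\ln n$. By (2.2), the condition $\rho_n=o(\lambda_n)$ holds if $\bar s>1/\bar p-1/2$ and $m/m_n^*\to\infty$. By (2.1), it holds for arbitrary smoothness indices if $m\ge n^{1-\bar p\bar s/(2\bar s+1)}$. Part (i) allows $m\ge n$.

Well below $m_n^*$, ignorance of the order does not even change the constant.

**Theorem 5.3 (Few causes)** *For $n$ large enough and all $m$, we have $\mathcal R_n\ge\mathcal R_n^0\ge c\rho_n^0$. If $m=o(m_n^*)$, then $\mathcal R_n=(1+o(1))\mathcal R_n^0$.*

### 5.2 Discussion

The constant in Theorem 5.2(ii) does not involve $M$ or $r$. It is proportional to $1/s_2$, also when $s_2>1$. For $p<2$ the time smoothness enters as well, with a change of regime at $s_1=1/p$.

When $\bar s>1/\bar p-1/2$, the three theorems cover every size of $m$. For $m=O(m_n^*)$ we have $m\ln m=O(n\rho_n^0)$, so $\hat f$ attains the optimal order $\rho_n^0$. For $m\gg m_n^*$ it also attains the optimal constant.

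We do not show that $\hat f$ attains the optimal constant when $m=O(m_n^*)$, and we do not evaluate the constant when $m\asymp m_n^*$. The estimator averages over all permutations, and we know no fast algorithm for it.

## 6 Proofs

**Notations.** The letters $C,c$ stand for positive constants that are independent of $n$, $m$ and $f$. In the proofs of Theorems 5.2 and 5.3 they may depend on a fixed $\epsilon$. The class with index $p$ is contained in the class with index $\bar p$. We may therefore assume $p\le2$ in the proofs of Lemmas 3.1 and 4.2 and in Step 1 below.

For the lower bounds we need one fact about smooth functions $g$ on the square. If $0<\xi\le1$, then
$$\|g\|_p\le U\ \text{ and }\ \|\partial_i^\ell g\|_p\le U\xi^{-\ell/s_i}\ (i=1,2)\quad\Longrightarrow\quad|g|\le CU/\xi.\tag{6.1}$$
Indeed, $\omega_i(g,2^{-j/s_i})\le CU\min\{1,(2^{-j}/\xi)^{\ell/s_i}\}$. Multiply by $2^j$ and sum over $j$, using $\ell>s_i$.

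This justifies the remark after (A). Take $g\in C_c^\infty(0,1)$ with integral zero, with values in $[-1,L-1]$, and equal to $L-1$ on an interval. By (6.1), the density $1+g(t/d)$ has seminorm at most $Cd^{1/p-s_1}$. When $s_1<1/p$, this tends to zero with $d$.

**Proof of Lemma 3.1.** Commutation is clear. A polynomial of degree less than $\ell$, on an interval or on a block, satisfies
$$\max u^2\le C_\ell\times(\text{the average of }u^2).\tag{6.2}$$
For intervals this is norm equivalence, and for blocks of bounded size it is trivial. For a long block, Markov's inequality for polynomials shows that $|u|$ is at least half of its maximum on a fixed fraction of the points.

By (6.2), the kernel of each local projection is bounded by $C_\ell$ divided by the measure of the interval or block. The bounds on $\mathbb L_q$ follow.

Let $f=Ah$, and note that $\omega_i(h,z)\le2Mz^{s_i}$. If $2^b\ge m$, then $P_b'f=f$. Otherwise, let $\tilde h$ be the piecewise polynomial projection of $h$ in $y$, on the intervals that correspond to the blocks. Their lengths are within a factor 2 of $2^{-b}$. Apply Lemma A.1 on each interval, sum, and integrate in $t$. This gives $\|h-\tilde h\|_p\le C2^{-bs_2}$.

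Averages of a polynomial over consecutive intervals of equal length form a polynomial of no larger degree in $v$. Hence $P_b'A\tilde h=A\tilde h$, and
$$\|f-P'_bf\|_p=\|(I-P'_b)A(h-\tilde h)\|_p\le C2^{-bs_2}.$$
The bound in $t$ follows from Lemma A.1 in the same way, since $P_b$ commutes with $A$. •

**Proof of Lemma 4.1.** The function $x\ln x$ has second derivative at least $1/L$ on $(0,L]$. Hence $\|f-g\|^2\le2L\,\mathrm{KL}(f,g)$ for densities bounded by $L$. When $f$ is drawn from $\Pi$, orthogonality of the conditional mean gives
$$E\|\bar f_{\Gamma,i}-f\|^2=R_i(\Pi)+E\|\bar f_{\Gamma,i}-\bar f_{\Pi,i}\|^2\le R_i(\Pi)+2L\,E\,\mathrm{KL}(\bar f_{\Pi,i},\bar f_{\Gamma,i}).$$
The two posterior means are the conditional densities of the next observation under the two marginal laws. By the chain rule, the expected divergences sum over $0\le i<k$ to $\mathrm{KL}(Q^k_\Pi,Q^k_\Gamma)$. Since $R_i(\Pi)$ is nonincreasing in $i$, convexity of the loss gives (4.1).

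For (4.2), let $\Pi$ be the point mass at $f$ and use $Q_\Gamma^k\ge\Gamma(\{g\})g^{\otimes k}$. •

**Proof of Lemma 4.2.** Choose the hyperparameters as follows. Let $\ell$ be the order used in Section 2, $\kappa=\lceil1/\bar s\rceil$, $q=\lceil1/\alpha\rceil$ and $J_0=j_*$. Let $J_1$ be the largest $j\ge j_*$ with $(j-j_*)N_j\le n$, and let $a_i=\lceil J_1/s_i\rceil$. We have $1\le J_0\le J_1\le s_1\log_2n$. By (2.1), this choice has probability at least
$$\exp(-C\ln\ln n-C/\alpha)\ge\exp(-Cn\rho_n/\alpha).$$

For $j\le J_1$, we have $|\lfloor ja_i/J_1\rfloor-j/s_i|\le1$. The cells of level $j$ thus have measure of order $1/N_j$, and Lemma 3.1 gives $\|f-S_jf\|_p\le C2^{-j}$. Each cell of level $j-1$ carries at most $C$ elements of $\Psi_j$, and $\|\psi\|_\infty\le CN_j^{1/2}$ by (6.2).

Put $\beta_\psi=\langle f,\psi\rangle=\langle f-S_{j-1}f,\psi\rangle$. Hölder's inequality on each cell gives
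$$|\Psi_j|\le CN_j,\qquad\sum_{\psi\in\Psi_j}|\beta_\psi|^p\le CN_j^{1-p/2}2^{-jp}.\tag{6.3}$$
In particular,
$$\tau_j^{2-p}\sum_{\psi\in\Psi_j}|\beta_\psi|^p\le C\rho_{n,j},\qquad J_0<j\le J_1.\tag{6.4}$$
Let $z_\psi$ be $\beta_\psi/\tau_j$ rounded towards zero.

*Approximation error.* The squared rounding error is at most $\min(\beta_\psi^2,\tau_j^2)$. The levels $j\le J_0$ contribute at most $CN_{J_0}/n$ in total. A level $J_0<j\le J_1$ contributes at most $C\rho_{n,j}$, by (6.4). Since $f-S_{J_1}f$ is bounded,
$$\|f-S_{J_1}f\|^2\le C\|f-S_{J_1}f\|_p^p\le C2^{-J_1p}\le C\rho_{n,J_1+1}.$$
The convex set in step 3 contains $f$, so projecting on it does not increase the error. The resulting $g$ satisfies $g\ge\alpha/2$ and $\|f-g\|^2\le C\rho_n$. Therefore
$$\mathrm{KL}(f,g)\le\int\frac{(f-g)^2}g\,d\mu\le\frac{C\rho_n}\alpha.$$

*Prior mass.* The negative log-probability of $(z_\psi)$ is
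$$\sum_{j\le J_1}\Big(|\Psi_j|\ln\coth(\nu_j/2)+\nu_j\sum_{\psi\in\Psi_j}|z_\psi|\Big).$$
For $j\le J_0$, the first term is at most $CN_j(1+J_0-j)$. By (6.3) and Hölder's inequality, the second is at most
$$C4^{j-J_0}\sqrt{nN_j}\,2^{-j}\le Cn4^{-J_0}2^{j-J_0}.$$
Both bounds sum to at most $Cn\rho_n$.

For $j>J_0$, the first term is at most $CN_{J_0}2^{(j-J_0)/\bar s}e^{-\kappa(j-J_0)}$, which sums to at most $CN_{J_0}$. For the second, note that $|z_\psi|\le|\beta_\psi/\tau_j|^p$ and $\nu_j=\kappa n\tau_j^2$. By (6.4), it is at most $Cn\rho_{n,j}$. The total is at most $Cn\rho_n$. •

**Proof of Lemma 4.3.** A sample of size $n$ from $f^{[2\epsilon]}$ can be simulated using a binomial $(n,1-2\epsilon)$ number of draws from $f$. By Hoeffding's inequality, this number exceeds $n_0$ with probability at most $e^{-2\epsilon^2n}$. In that case, return the constant 1, whose loss is at most $L$.

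Otherwise, apply a nearly minimax estimator $\tilde f$ to the simulated sample and return $(\tilde f-2\epsilon)/(1-2\epsilon)$. Since $f^{[2\epsilon]}$ belongs to the class, the bound follows. Randomization can be removed by convexity of the loss. •

**Proof of Theorem 5.1.** Put $\alpha=\inf f^{[\eta]}$ and assume $\alpha>0$, since otherwise there is nothing to prove. Let $\Pi$ be the law of $f^{[\eta]}_\pi$ for a uniform permutation $\pi$. Apply Lemma 4.2 to a relabelling of $f^{[\eta]}$ that lies in $\mathcal F_0$. It provides a density $g$ such that
$$Q_\Xi^{n_1}\ge e^{-Cn\rho_n/\alpha}\,\frac1{m!}\sum_\pi g_\pi^{\otimes n_1}.$$
By joint convexity of the divergence,
$$\mathrm{KL}(Q_\Pi^{n_1},Q_\Xi^{n_1})\le Cn\rho_n/\alpha+n_1C\rho_n/\alpha.$$
This bound does not contain the entropy $\ln m!$ of the permutation.

The prior $\Xi$ is invariant under relabelling, so the risk of $\hat f_{\epsilon,\eta}$ is the same at all $f_\pi$. Moreover $R_{n_0}(\Pi)=B_{n_0}(f^{[\eta]})$. Hence (4.1) gives
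$$E_f\|\hat f_{\epsilon,\eta}-f\|^2\le(1-\eta)^{-2}\Big(B_{n_0}(f^{[\eta]})+\frac{C\rho_n}{\epsilon\alpha}\Big).\tag{6.5}$$

It remains to treat the selection step. Condition on the candidates, of which there are at most $\ln n$. Let $\mathbb P'$ be the empirical law of the last $n-n_1$ observations, and put
$$W=\max_{g}\frac{|(\mathbb P'-P_f)(g-\hat f_{\epsilon,\eta})|}{\|g-\hat f_{\epsilon,\eta}\|},$$
where $g$ runs over the candidates and $0/0=0$. Since $f\le L$, we have $EW^2\le L(\ln n)^2/n\le C\rho_n$.

Write $D=\|\hat f-f\|$ and $D_0=\|\hat f_{\epsilon,\eta}-f\|$. The definition of $\hat f$ gives $D^2-D_0^2\le2(D+D_0)W$, so that $D\le D_0+2W$. Thus
$$D^2\le(1+\epsilon)D_0^2+8W^2/\epsilon.$$
Together with (6.5), this proves (5.1).

Finally, apply (4.2) with $\Gamma$ uniform on the relabellings of a density $f\le L$. It gives $B_k(f)\le2L\ln(m!)/k$. Taking $\epsilon=\eta=1/2$ in (5.1) yields (5.2). •

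**Proof of Theorem 5.2.** Fix $\epsilon\in\{1/3,1/4,\dots\}$. In Steps 1 and 2 we assume $m=o(n)$ and write
$$\sigma^2=m/n,\qquad\Lambda=\ln(1/\sigma),\qquad\zeta=1/(s_2\vartheta).$$
Then $\lambda_n\sim(m/n)\ln(n/m)=2\sigma^2\Lambda$.

*Step 1: upper bound for the oracle.* We show that
$$\sup_{f\in\mathcal F,\ f\ge\epsilon}B_n(f)\le\frac{2L\zeta+o(1)}{1-\epsilon}\,\sigma^2\Lambda.\tag{6.6}$$
We may take $f\in\mathcal F_0$. Put $e_b=f-P_b'f$. We first claim that
$$\|e_b\|\le C2^{-bs_2p/2},\qquad\frac1m\sum_v\|e_b(\cdot,v)\|_{\mathbb L_2[0,1]}\le C2^{-b/\zeta}.\tag{6.7}$$
The first bound follows from Lemma 3.1 and the boundedness of $e_b$. It implies the second when $\vartheta=p/2$.

In the remaining case, $s_1>1/p$. Lemma 3.1 gives $\|e_b\|_p\le C2^{-bs_2}$ and $\|e_b-P_ke_b\|_p\le C2^{-ks_1}$ for all $k$. By (6.2), a function $u(t)$ in the range of $P_k$ satisfies $\|u\|_2\le C2^{k(1/p-1/2)}\|u\|_p$. Expand
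$$e_b=P_ke_b+\sum_{k'>k}(P_{k'}-P_{k'-1})e_b,\qquad k=\lceil bs_2/s_1\rceil,$$
and apply this inequality to each row of each term. The average in (6.7) is then at most
$$C2^{k(1/p-1/2)-bs_2}+C\sum_{k'>k}2^{-k'(s_1+1/2-1/p)}\le C2^{-bs_2\vartheta},$$
as claimed.

Choose $b$ and $b'$ with $2^b\asymp(\Lambda/\sigma)^\zeta$ and $2^{b'}\asymp\sigma^{-2/(s_2p)}$. By (6.7), we have $\|e_{b'}\|\le C\sigma$, and at most $C_1m/\Lambda$ rows of $e_b$ have norm above $\sigma$, for a constant $C_1$.

Within one block, the rows of $P_b'f$ span a subspace of $\mathbb L_2[0,1]$ of dimension at most $\ell$. The same holds at level $b'$. Assign one of these subspaces $V_v$ to each label $v$, using level $b'$ for at most $C_1m/\Lambda$ labels. Each assignment defines a space
$$V=\{g:g(\cdot,v)\in V_v\text{ for all }v\}$$
of dimension at most $\ell m$. The family $\mathcal V$ of these spaces is known to the oracle. Every $f_\pi$ lies within $C\sigma$ of some $V\in\mathcal V$, and
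$$\ln|\mathcal V|\le m\ln2+mb\ln2+Cmb'/\Lambda\le m\zeta\Lambda+Cm\ln\Lambda.$$

Given a function $g_0$, define a prior as follows. Pick $V\in\mathcal V$ uniformly, and pick $i\ge1$ with probability $2^{-i}$. Pick a point uniformly from a $\sigma$-net of the ball in $V$ with radius $2^i\sigma$, centred at the projection of $g_0$ on $V$. We use translates of fixed nets having at most $(1+2^{i+1})^{\ell m}$ points. Finally, project the point on the set of densities with values in $[\epsilon,L]$.

For each $\pi$, this prior has an atom $g$ with $\|g-f_\pi\|\le C\sigma$ that is obtained with $2^i\le2+2\|g_0-f_\pi\|/\sigma$. Then $\mathrm{KL}(f_\pi,g)\le C\sigma^2$. By (4.2), $k$ observations yield an estimator whose risk at $f_\pi$ is at most
$$C\sigma^2+\frac{2Lm}k\Big(\zeta\Lambda+C\ln\Lambda+C\ln\big(2+\|g_0-f_\pi\|/\sigma\big)\Big).\tag{6.8}$$

We use (6.8) twice. With $g_0=1$ and the first $\lceil\epsilon n\rceil$ observations, it gives an estimator with risk at most $C\sigma^2\Lambda$. Take this estimator as the new $g_0$, and use the remaining observations. By Jensen's inequality, the last logarithm in (6.8) now has expectation at most $C\ln\Lambda$. This proves (6.6).

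*Step 2: lower bound.* Let $H\in\{1,L\}$, and suppose that $\mathcal H$ contains a function of $t$ alone that equals $H$ on an interval $I$. This is always true for $H=1$. We show that
$$\liminf\mathcal R_n/\lambda_n\ge H\zeta.\tag{6.9}$$
Let $h_0$ be $1-\epsilon$ times that function, plus $\epsilon$. Then $|h_0|\le(1-\epsilon)M$, and $h_0$ equals $H'=(1-\epsilon)H+\epsilon<L$ on $I$. Put
$$\xi=\sigma^{(1-\epsilon)/\vartheta},\qquad K=\lfloor\xi^{-1/s_2}\rfloor,\qquad a^2=2(1-\epsilon)H'\sigma^2\ln K.$$
Note that $\ln K\sim(1-\epsilon)\zeta\Lambda$.

*(a) We have $m/K\to\infty$.* Suppose instead that $m\le CK$ along a subsequence. Take $j$ with $2^{-j}\le\xi<2^{1-j}$, so that $N_j/n\asymp\sigma^2\xi^{-1/s_1}$. If $j\le j_*$, then (2.1) gives $\rho_n\ge c\sigma^2\xi^{-1/s_1}$. If $j>j_*$, the two lower bounds on $\vartheta$ in its definition give
$$\rho_n\ge c\,\xi^{\bar p}\min\{1,\sigma^2\xi^{-1/s_1}\}^{1-\bar p/2}\ge c\min\{\sigma^{2-2\epsilon},\sigma^{2-\bar p\epsilon}\}.$$
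Both cases contradict $\rho_n=o(\sigma^2\Lambda)$.

*(b) Perturbations in time.* Let $D=\lceil\Lambda^2\rceil$. By Hoeffding's inequality and a union bound, for large $n$ there are $K$ vectors $(x_{kl})_{l\le D}\in\{-1,1\}^D$ whose pairwise inner products are at most $\epsilon D/2$ in absolute value.

Put $d=|I|/D$ if $p\ge2$. If $p<2$, put $d=\xi^{1/s'}$ with $s'=\max(s_1,1/p)$. For large $n$, we have $d\ge\xi^{1/s_1}$, and $I$ contains $D$ disjoint intervals $(t_l,t_l+d)$. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$, and set
$$u_k(t)=\frac a{\sqrt{Dd}}\sum_{l=1}^Dx_{kl}\,\varphi\Big(\frac{t-t_l}d\Big),\qquad1\le k\le K.$$
Then $\|u_k\|_2=a$, and $|\langle u_k,u_{k'}\rangle|\le\epsilon a^2/2$ for $k\ne k'$. Moreover,
$$\|u_k\|_p+d^\ell\|u_k^{(\ell)}\|_p=o(\xi),\qquad\|u_k\|_\infty=o(1).\tag{6.10}$$
For $p\ge2$, both quantities are $O(a)$, and $a=o(\sigma^{1-\epsilon})=o(\xi)$.

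For $p<2$, we have $\vartheta=1-(1/p-1/2)/s'$. The first quantity is thus at most $\Lambda^C\sigma\xi^{1-\vartheta}=\Lambda^C\sigma^\epsilon\xi$. Also $s'\vartheta\ge1/2$, so the second is at most $\Lambda^C\sigma d^{-1/2}\le\Lambda^C\sigma^\epsilon$.

*(c) A family in $\mathcal F$.* Let $w=\lfloor\epsilon m/(2K)\rfloor$. By (a), we have $w\ge1$ and $m/w\le CK$ for large $n$. Call the first $m-2Kw\ge(1-\epsilon)m$ labels *free*, and give each free label $v$ an arbitrary type $k_v\in\{1,\dots,K\}$.

Cut the $y$ axis into $K$ consecutive intervals, the $k$th consisting of $2w+\#\{v:k_v=k\}$ pieces of length $1/m$. Let $\chi_k$ vanish outside the $k$th interval. Let it rise from 0 to 1 over the first $w$ pieces, equal 1 on the middle pieces, and fall to 0 over the last $w$ pieces. Both slopes are rescalings of one fixed smooth profile that is flat at its ends. Put
$$h(t,y)=h_0(t)+\sum_{k=1}^Ku_k(t)\chi_k(y).$$
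The $\chi_k$ have disjoint supports, and $\|\chi_k^{(\ell)}\|_\infty\le CK^\ell\le C\xi^{-\ell/s_2}$. By (6.1) and (6.10), the sum has seminorm $o(1)$ and supremum norm $o(1)$. It has integral zero and vanishes for $t\notin I$. Hence $h\in\mathcal H$ for large $n$, whatever the types.

After relabelling $Ah$, we obtain a member of $\mathcal F$ whose row at each free label $v$ is $h_0+u_{k_v}$. Its other rows do not depend on the types.

*(d) Bayes risk.* Draw the types independently and uniformly. Fix a free label $v$ and condition on all the other types. Let $\mathbb P_k$ be the law of the sample when $k_v=k$. Let $\mathbb P_0$ be its law when row $v$ is replaced by $h_0$. The log-likelihood ratio is
$$Z_k=\sum_{i:\,\delta_i=v}\ln\big(1+u_k(T_i)/H'\big).$$
Since $\int u_k=0$ and $\|u_k\|_\infty=o(1)$, its mean under $\mathbb P_k$ is
$$\frac nm\int(H'+u_k)\ln(1+u_k/H')\,dt=(1+o(1))\frac{a^2}{2H'\sigma^2}=(1-\epsilon+o(1))\ln K.$$
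Its variance is at most $Ca^2/\sigma^2\le C\ln K$. By Chebyshev's inequality, $\mathbb P_k(Z_k>(1-\epsilon/2)\ln K)\to0$. Therefore, uniformly over events $G$,
$$\mathbb P_k(G)\le K^{1-\epsilon/2}\,\mathbb P_0(G)+o(1).\tag{6.11}$$

Given an estimator $\tilde f$, put $\tilde u=\tilde f(\cdot,v)-h_0$ and $G_k=\{\|\tilde u-u_k\|_2^2\le(1-\epsilon)a^2\}$. On $G_k$, we have $\tilde u\ne0$ and
$$\langle\tilde u,u_k\rangle\ge\tfrac12\big(\|\tilde u\|_2^2+\epsilon a^2\big)\ge\sqrt\epsilon\,a\|\tilde u\|_2.$$
Suppose that $N$ of the events $G_k$ occur together. Summing over them and using the Cauchy–Schwarz inequality gives $N^2\epsilon\le N+N^2\epsilon/2$, so that $N\le2/\epsilon$. By (6.11),
$$\frac1K\sum_{k=1}^K\mathbb P_k(G_k)\le\frac2\epsilon K^{-\epsilon/2}+o(1)=o(1).$$
Each free label thus contributes at least $(1-\epsilon-o(1))a^2/m$ to the Bayes risk. It follows that
$$\mathcal R_n\ge(1-\epsilon-o(1))(1-\epsilon)a^2=\big((1-\epsilon)^4H'\zeta-o(1)\big)\lambda_n.$$
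Letting $\epsilon\to0$ proves (6.9).

*Step 3: the case $m\ge c_0n$, with $c_0>0$ fixed.* Use construction (c) with $h_0=1$, $K=2$, $w=\lfloor m/8\rfloor$ and $u_1=-u_2=a\varphi$. For a small enough constant $a>0$, (6.1) shows that all the resulting densities lie in $\mathcal F$.

At least $m/2$ labels are free. Each is absent from the sample with probability $(1-1/m)^n$, which is bounded away from zero. When a label is absent, the posterior law of its type is uniform. Hence $\liminf\mathcal R_n>0$.

*Step 4: conclusion.* Every subsequence has a further subsequence along which either $m/n\to0$ or $m/n$ is bounded away from zero. Step 2 with $H=1$ and Step 3 therefore give $\liminf\mathcal R_n/\lambda_n>0$. In particular, $\rho_n=o(\mathcal R_n)$.

Apply (5.1) with $\eta=\epsilon$, bound the oracle risk by the minimax risk, and use Lemma 4.3. This gives
$$\sup_{f\in\mathcal F}E_f\|\hat f-f\|^2\le\frac{1+\epsilon}{(1-\epsilon)^2(1-2\epsilon)^2}\,\mathcal R_n+o(\mathcal R_n).$$
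Letting $\epsilon\to0$ proves (i).

For (ii), insert (6.6), at sample size $\lceil(1-\epsilon)n\rceil$, into (5.1) with $\eta=\epsilon$. Letting $\epsilon\to0$ gives $\limsup\mathcal R_n/\lambda_n\le L\zeta$. Under (A), (6.9) with $H=L$ is the matching lower bound. •

**Proof of Theorem 5.3.** Consider the rectangles $\Omega\subset[0,1]^2$ formed by the dyadic intervals of level $\lfloor j_*/s_1\rfloor$ and the blocks of level $\lfloor j_*/s_2\rfloor$. Each has area of order $1/N_{j_*}$. Let $\chi_\Omega$ be the function $\varphi(t)\varphi(y)^2$, carried affinely to $\Omega$. By Jensen's inequality, $|\Omega|\le\|A\chi_\Omega\|^2\le C|\Omega|$.

For a small constant $a>0$, (6.1) shows that all the functions $1+a2^{-j_*}\sum_\Omega\pm\chi_\Omega$ lie in $\mathcal H$. Changing one sign gives a divergence between the sample laws of at most $Ca^2n4^{-j_*}/N_{j_*}\le Ca^2$. Lemma A.2 and (2.1) yield $\mathcal R_n^0\ge c\rho_n^0$.

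Next, $\mathcal F$ is totally bounded in $\mathbb L_2(\mu)$ by Lemma 3.1. For fixed $n$, the risks of estimators with values in $[0,L]$ are equicontinuous in $f$. The minimax theorem for finite parameter sets therefore shows that $\mathcal R_n$ is the supremum of $R_n(\Gamma)$ over finitely supported priors $\Gamma$ on $\mathcal F$.

Write such a prior as $\Gamma=\sum_\pi\gamma_\pi\Pi_\pi$, where $\Pi_\pi$ is carried by $\{f_\pi:f\in\mathcal F_0\}$. Let $n_0=\lceil(1-\epsilon)n\rceil$. Then
$$R_{n_0}(\Pi_\pi)\le\mathcal R_{n_0}^0,\qquad\mathrm{KL}(Q^n_{\Pi_\pi},Q^n_\Gamma)\le\ln(1/\gamma_\pi).$$
Apply (4.1) to each $\Pi_\pi$ and average with the weights $\gamma_\pi$. With Lemma 4.3, this gives
$$\mathcal R_n\le(1-2\epsilon)^{-2}\mathcal R_n^0+Le^{-2\epsilon^2n}+\frac{2L\ln m!}{n-n_0}.$$
If $m=o(m_n^*)$, then $m\ln m=o(n\rho_n^0)$, so the last two terms are $o(\mathcal R_n^0)$. Letting $\epsilon\to0$ completes the proof. •

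## Appendix

We record two classical results in the form used above.

**Lemma A.1 (Whitney's inequality)** *Let $I$ be an interval, $1\le p<\infty$ and $u\in\mathbb L_p(I)$. There is a polynomial $\tilde u$ of degree less than $\ell$ such that*
$$\int_I|u-\tilde u|^p\le\frac{C_{\ell,p}}{|I|}\int_0^{|I|/\ell}\int_{\{y:\ y,\,y+\ell x\in I\}}|\Delta_x^\ell u(y)|^p\,dy\,dx,$$
*where $\Delta_x^\ell$ is the difference of order $\ell$ with step $x$.*

See DeVore and Lorentz (1993, Chapter 6). Since the local $\mathbb L_2$ projection is bounded on $\mathbb L_p(I)$, it may be taken as $\tilde u$.

**Lemma A.2 (Assouad's lemma)** *Let $f_x=1+\sum_{i=1}^Nx_ig_i$, $x\in\{-1,1\}^N$, be densities, where the $g_i$ have disjoint supports. Suppose that $n\,\mathrm{KL}(f_x,f_{x'})\le1$ whenever $x$ and $x'$ differ in one coordinate. Then the minimax squared $\mathbb L_2$ risk over this family is at least $c\sum_i\|g_i\|^2$, for an absolute constant $c>0$.*

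See Tsybakov (2009, Section 2.7).
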